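\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\def\vec#1{\mathbf{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Generalization of Data-driven Projections for Quadratic Programming:
Counterexamples and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the generalization bound of Iwata and Futami for solving quadratic
programming (QP) problems with projection matrices generated by neural networks.
The bound cannot be proved at its stated strength, because it is false. On
box-constrained QPs with two variables, we give a class with covering numbers
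$\mathcal{O}(1/\epsilon)$ whose worst-case generalization error is at least $1/4$
for every sample of every size. We also give a counterexample with ReLU networks.
We then prove a corrected bound under the original assumptions. It keeps both
statistical terms with their constants, and adds one term that counts the
instances with large dual solutions. When the dual solutions are bounded, this
term vanishes and the original inequality is recovered, with a coefficient that
grows linearly in the dual bound. This growth is unavoidable. The proof is a short
exact penalty argument that does not differentiate the optimal value.
\end{abstract}

\section{Introduction}

A large quadratic programming (QP) problem can be solved approximately by
restricting its variables to the column space of a projection matrix. Iwata and
Futami~\cite{iwata2025data} train a neural network to output such a matrix for
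each instance. Their main theorem~\cite[Theorem~4.2]{iwata2025data} bounds the
generalization error of this method by a covering number of the network class,
with a coefficient that does not depend on the constraints of the QPs.

Their proof relies on the claim that the optimal value of the projected QP is
Lipschitz continuous in the projection matrix. However, an arbitrarily small
rotation of a subspace can remove all of its good feasible points, so the optimal
value can jump. We show that this invalidates the theorem as well as its proof.
Hence no proof of the statement as written exists, simple or otherwise, and what
we prove here is a corrected statement.

To obtain it, we replace the requirement that the solution lie in the subspace by
a penalty. The projection matrix then appears only in the objective, so the
penalized value is Lipschitz continuous by inspection. One convexity inequality
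shows that it equals the true value unless the dual solution is large.

We make three contributions:
1)~We disprove the theorem of~\cite{iwata2025data}.
2)~We give a short proof of a corrected bound under the same assumptions.
3)~We recover the original inequality when the dual solutions are bounded, and
show that our coefficient has the optimal order in that bound.

\section{Related work}

Learning projections from data was introduced for linear programs by Sakaue and
Oki~\cite{sakaue2024}, and was extended to instance-specific projections by Iwata
and Sakaue~\cite{iwata2025learning}. Nguyen and Nguyen~\cite{nguyen2025} treat
convex QPs. These analyses use the pseudo-dimension. The approach through
Lipschitz continuity and covering numbers is due to~\cite{iwata2025data}, which is
the closest work to ours. We know of no other proof or earlier correction of its
theorem.

It is classical that a QP is stable under perturbations of its constraints only
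under additional hypotheses~\cite{daniel1973}. Sakaue and Oki~\cite{sakaue2024}
observed that a projection can shrink the feasible region to the origin. Our
counterexamples use this effect. The second one combines it with the well-known
fact that sinusoids have infinite VC dimension~\cite{vapnik1995}.

Our positive result adapts two known ideas. The first is exact
penalization~\cite{zangwill1967}, with the penalty weight given by a dual norm of
the Lagrange multipliers~\cite{han1979}. The second is to analyze a discontinuous
loss through a Lipschitz surrogate, as in margin bounds~\cite{mohri2018}.
El Balghiti et al.~\cite{elbalghiti2019} did this for a loss defined by a
downstream optimization problem.

\section{Problem Formulation}

An instance $\bm{\pi}=(\vec{Q},\vec{c},\vec{A},\vec{b})$ asks to minimize
$q(\vec{x})=\frac12\vec{x}^\top\vec{Q}\vec{x}+\vec{c}^\top\vec{x}$ over
$\vec{x}\in\mathbb{R}^N$ subject to $M$ constraints $\vec{A}\vec{x}\le\vec{b}$,
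where $\vec{Q}$ is symmetric. For $\vec{P}\in\mathbb{R}^{N\times K}$ with $K<N$,
the projected QP has value
\begin{align*}
u(\vec{P},\bm{\pi})=\min_{\vec{y}\in\mathbb{R}^K}
\{\,q(\vec{P}\vec{y})\mid\vec{A}\vec{P}\vec{y}\le\vec{b}\,\}.
\end{align*}
Let $\vec{y}^*$ be its minimizer, which is unique under Assumption~\ref{asm}
below, and let $\vec{x}^*=\vec{P}\vec{y}^*$. Since the constraints are linear,
the KKT conditions hold without any constraint qualification: there is a
\emph{dual solution} $\bm{\lambda}\in\mathbb{R}^M$ with
\begin{align}
\bm{\lambda}\ge\vec{0},\qquad
\bm{\lambda}^\top(\vec{A}\vec{x}^*-\vec{b})=0,\qquad
\vec{P}^\top(\vec{Q}\vec{x}^*+\vec{c}+\vec{A}^\top\bm{\lambda})=\vec{0}.
\label{eq:kkt}
\end{align}
We write $\kappa(\vec{P},\bm{\pi})$ for the minimum of
$\|\vec{A}^\top\bm{\lambda}\|_1$ over this polyhedron of dual solutions. The
norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of matrices are entrywise.

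\section{Theoretical Analysis}

Let $\varPi$ be a set of instances, and let $\mathcal{F}$ be a class of maps from
$\varPi$ to $\mathbb{R}^{N\times K}$. Given $\bm{\pi}_1,\dots,\bm{\pi}_D$ drawn
independently from a distribution $\mathcal{D}$ on $\varPi$, the generalization
error of $f\in\mathcal{F}$ is
\begin{align*}
\Delta(f)=\frac1D\sum_{d=1}^D u(f(\bm{\pi}_d),\bm{\pi}_d)
-\mathbb{E}_{\bm{\pi}\sim\mathcal{D}}[u(f(\bm{\pi}),\bm{\pi})].
\end{align*}
We adopt the usual measurability conventions and the assumptions
of~\cite{iwata2025data}.

\begin{assumption}\label{asm}
For all $\bm{\pi}\in\varPi$ and $f\in\mathcal{F}$:
{\bf i)} the eigenvalues of $\vec{Q}$ are at least $\sigma_{\mathrm{Q}}>0$,
$\|\vec{Q}\|_1<Q_0$, and $\|\vec{c}\|_1\le c_0$;
{\bf ii)} the singular values of $f(\bm{\pi})$ are at least
$\sigma_{\mathrm{P}}>0$, and $\|f(\bm{\pi})\|_\infty\le1$;
{\bf iii)} the optimal value of $\bm{\pi}$ and the value
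$u(f(\bm{\pi}),\bm{\pi})$ belong to $[-B,B]$.
\end{assumption}

In~\cite{iwata2025data}, condition iii) is stated for the QPs in $\varPi$ and is
applied in the proof to the projected QPs, whose values could otherwise be
infinite. The two readings agree when the origin is feasible, as it is in our
counterexamples.

Let $\mathcal{N}(\epsilon,\mathcal{F},D)$ be the supremum, over all samples of
size $D$, of the least number of closed $\epsilon$-balls centered in
$\mathcal{F}$ that cover $\mathcal{F}$ in the pseudo-metric
$\max_d\|f(\bm{\pi}_d)-f'(\bm{\pi}_d)\|_\infty$. We abbreviate the two
statistical terms by
\begin{align*}
S(\epsilon,\delta)=\sqrt{\frac{8B^2\log\mathcal{N}(\epsilon,\mathcal{F},D)}{D}}
+\sqrt{\frac{2B^2\log\frac2\delta}{D}}.
\end{align*}
The theorem of~\cite{iwata2025data} asserts that, for all $\epsilon>0$ and
$\delta\in(0,1)$,
\begin{align}
\sup_{f\in\mathcal{F}}|\Delta(f)|\le C\epsilon+S(\epsilon,\delta)
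\label{eq:claim}
\end{align}
holds with probability at least $1-\delta$, where $C$ is a function of
$(\sigma_{\mathrm{Q}},\sigma_{\mathrm{P}},Q_0,c_0,B)$. Its explicit formula
also involves $N$ and $K$. The next result, proved in
Appendix~\ref{app:counter}, refutes this assertion.

\begin{theorem}[Counterexamples]\label{thm:counter}
Let $(N,K,M)=(2,1,4)$ and
$(\sigma_{\mathrm{Q}},\sigma_{\mathrm{P}},Q_0,c_0,B)=(1,1,3,2,1)$.
\begin{enumerate}
\item[\bf i)] Let $\rho\in(0,\frac1{16}]$, $\delta\in(0,1)$, and
$D\ge128\log\frac2\delta$. There are $\varPi$, $\mathcal{D}$, and a class
$\mathcal{F}$ of ReLU networks satisfying Assumption~\ref{asm}, with
$[-\rho,\rho]^2$ feasible for every instance, such that Eq.~\eqref{eq:claim} with
$\epsilon=16\rho$ fails for every sample whenever $C<1/(64\rho)$.
\item[\bf ii)] There are $\varPi$, $\mathcal{D}$, and
$\mathcal{F}=\{f_\theta\mid\theta\in(0,1]\}$ satisfying Assumption~\ref{asm},
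with $f_\theta$ being $3$-Lipschitz in $\theta$, such that for every $D$, every
$\epsilon>0$, and every sample,
\begin{align*}
\mathcal{N}(\epsilon,\mathcal{F},D)\le\lceil3/\epsilon\rceil
\qquad\text{and}\qquad
\sup_{f\in\mathcal{F}}|\Delta(f)|\ge\frac14.
\end{align*}
\end{enumerate}
\end{theorem}

Since $\rho$ can be arbitrarily small, part i) excludes every $C$ of the asserted
form. Part ii) excludes even a $C$ that depends arbitrarily on $\varPi$,
$\mathcal{D}$, and $\mathcal{F}$, because with $\epsilon=1/D$ the right-hand side
of Eq.~\eqref{eq:claim} tends to zero.

The quantity missing from Eq.~\eqref{eq:claim} is the size of the dual solutions.
For a threshold $\Lambda\ge0$, let $p_\Lambda(f)$ be the larger of the
probability and the sample frequency of the event
$\kappa(f(\bm{\pi}),\bm{\pi})>\Lambda$. The corrected bound is as follows, and
Appendix~\ref{app:proof} contains its proof.

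\begin{theorem}[Corrected bound]\label{thm:main}
Suppose that Assumption~\ref{asm} holds, and fix $\Lambda\ge0$, $\epsilon>0$, and
$\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal{F}$
satisfies
\begin{align*}
|\Delta(f)|\le C_\Lambda\epsilon+S(\epsilon,\delta)+2B\,p_\Lambda(f),
\end{align*}
where
\begin{align*}
C_\Lambda=\frac{2\sqrt{K}R\,(Q_0R+c_0+\Lambda)}{\sigma_{\mathrm{P}}},\qquad
R=\frac{c_0+\sqrt{c_0^2+2\sigma_{\mathrm{Q}}B}}{\sigma_{\mathrm{Q}}}.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{asm} holds.
\begin{enumerate}
\item[\bf i)] If $\kappa(f(\bm{\pi}),\bm{\pi})\le\Lambda$ for all $f$ and
$\bm{\pi}$, then Eq.~\eqref{eq:claim} holds with probability at least $1-\delta$
for $C=C_\Lambda$.
\item[\bf ii)] If $[-\rho,\rho]^N$ is feasible for every instance, where
$\rho>0$, then i) applies with $\Lambda=B/\rho$.
\item[\bf iii)] If all entries of $\vec{b}$ are positive almost surely, and
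$\log\mathcal{N}(\epsilon,\mathcal{F},D)=o(D)$ for each $\epsilon>0$, then
$\sup_{f}|\Delta(f)|\to0$ in probability as $D\to\infty$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Implications.}
Since $K\sigma_{\mathrm{Q}}\le\operatorname{tr}\vec{Q}<Q_0$, we may replace $K$
by $Q_0/\sigma_{\mathrm{Q}}$ in $C_\Lambda$. The coefficient then depends only on
$\Lambda$ and the five parameters of the original statement. Neither of our two
changes to that statement can be avoided. By Theorem~\ref{thm:counter}~ii), the
term $2Bp_\Lambda(f)$ cannot be deleted for any $\Lambda$. The example of
Theorem~\ref{thm:counter}~i) has $\kappa\le\Lambda=1/\rho$ by
Corollary~\ref{cor}~ii), and it requires $C\ge\Lambda/64$. Thus the linear growth
of $C_\Lambda$ is optimal up to a constant factor when the other parameters are
fixed as in that example. Finally, Corollary~\ref{cor}~iii) restores the
conclusion of~\cite{iwata2025data} that the error vanishes as the sample grows,
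provided that the origin is strictly feasible.

\paragraph{Comparison with existing work~\cite{iwata2025data}}
Lemma~B.1 of~\cite{iwata2025data} applies the mean value theorem to $u$ on a
segment of matrices, and then bounds the gradient, which it takes to be
$(\vec{Q}\vec{x}^*+\vec{c})\vec{y}^{*\top}$. This omits the term
$\vec{A}^\top\bm{\lambda}\vec{y}^{*\top}$, which does appear in the training
procedure of the same paper. Moreover, $u$ need not be continuous on the segment.
Ignoring the dual term corresponds to $\Lambda=0$ in Corollary~\ref{cor}~i), and
in that case we obtain the original statement in full.

Restoring the omitted term would not by itself complete that argument. One would
still need differentiability, full column rank, and a dual bound along the whole
segment, whose interior points need not be outputs of any network in the class.
Our proof compares two matrices directly. It uses no derivative of $u$, no
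intermediate matrices, and no bound on the entries of $\vec{P}$. We retain
from~\cite{iwata2025data} the estimate that gives $R$ and the textbook covering
argument.

Our counterexamples have bounded feasible regions containing the origin, so
switching to the assumptions of~\cite{nguyen2025} does not rescue
Eq.~\eqref{eq:claim}. The pseudo-dimension bounds of~\cite{nguyen2025} do not
rely on continuity in $\vec{P}$ and are unaffected.

\section{Conclusion}

We showed that the covering number bound of~\cite{iwata2025data} is false as
stated, and we proved a corrected bound by a short exact penalty argument. The
original inequality holds when the dual solutions are bounded, with a coefficient
that must grow linearly in their size. These findings concern only the theorem
of~\cite{iwata2025data}, and do not bear on its algorithm or its experiments. A
natural next step is to design networks that keep the dual solutions bounded when
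the origin lies on the boundary of the feasible region, as it does under
non-negativity constraints.

\appendix

\section{Proof of Theorem~\ref{thm:counter}}
\label{app:counter}

\subsection{The instances}

For $\rho\ge0$ and $z\in[0,1]$, let $\bm{\pi}^z$ be the QP
\begin{align*}
\min_{\vec{x}\in\mathbb{R}^2}\ \tfrac12(x_1^2+x_2^2)-x_1+zx_2
\quad\text{s.t.}\quad -1\le x_1\le1,\quad -1\le x_2\le\rho.
\end{align*}
Let $\varPi=\{\bm{\pi}^z\mid z\in[0,1]\}$, draw $z$ uniformly, and denote the
sample by $z_1,\dots,z_D$. Our networks read $z=c_2$ from the instance and output
$\vec{P}_t=(1,t)^\top$ for some $t\in[-1,1]$. We have $\vec{Q}=\vec{I}$,
$\|\vec{c}\|_1\le2$, and $\|\vec{P}_t\|_2\ge1$. The origin is feasible and
$q\ge-\frac12(1+z^2)\ge-1$, so all original and projected optimal values lie in
$[-1,0]$. Hence Assumption~\ref{asm} holds with the stated parameters.

The projected objective is $\frac12(1+t^2)y^2-(1-zt)y$, from which we get
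\begin{align}
u(\vec{P}_t,\bm{\pi}^z)&\le-\tfrac12(1-t^2) &&\text{if } t\le0,
\label{eq:neg}\\
u(\vec{P}_t,\bm{\pi}^z)&\ge-\rho/t &&\text{if } t>0,
\label{eq:pos}\\
u(\vec{P}_t,\bm{\pi}^z)&\ge-\tfrac12(1+|t|)^2 &&\text{for all } t.
\label{eq:all}
\end{align}
For Eq.~\eqref{eq:neg}, take the feasible point $y=1$. For Eq.~\eqref{eq:pos},
drop the quadratic term and use $y\le\rho/t$ and $0\le1-zt\le1$. For
Eq.~\eqref{eq:all}, minimize over all $y\in\mathbb{R}$. When $\rho=0$,
Eqs.~(\ref{eq:neg},\ref{eq:pos}) show that $u$ jumps at $t=0$, which already
contradicts~\cite[Lemma~B.1]{iwata2025data}.

\subsection{Proof of part i)}

Write $[s]_+=\max\{s,0\}$. For $\bm{\theta}\in[0,1]^D$, let
$f_{\bm{\theta}}(\bm{\pi}^z)=\vec{P}_{t(z)}$ with
\begin{align*}
t(z)=16\rho\Bigl[1-\sum_{d=1}^D\bigl[1-32D|z-\theta_d|\bigr]_+\Bigr]_+.
\end{align*}
This is a ReLU network, since $|s|=[s]_++[-s]_+$. All values of $t$ lie in
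$[0,16\rho]$, so $\mathcal{N}(16\rho,\mathcal{F},D)=1$. For $C<1/(64\rho)$ and
$D\ge128\log\frac2\delta$, the right-hand side of Eq.~\eqref{eq:claim} is
therefore less than $\frac14+\frac18=\frac38$.

Given any sample, choose $\theta_d=z_d$ for all $d$. Then $t(z_d)=0$, so the
sample mean of $u$ is at most $-\frac12$ by Eq.~\eqref{eq:neg}. Outside $D$
intervals of total length at most $\frac1{16}$, we have $t(z)=16\rho$, and thus
$u\ge-\frac1{16}$ by Eq.~\eqref{eq:pos}. Inside these intervals, $u\ge-1$. The
expectation of $u$ is therefore at least $-\frac18$, and
$|\Delta(f_{\bm{\theta}})|\ge\frac38$. \qed

\subsection{Proof of part ii)}

Take $\rho=0$. For $\theta\in(0,1]$, let $f_\theta(\bm{\pi}^z)=\vec{P}_{t(z)}$
with
\begin{align*}
t(z)=-\theta^2\cos(z/\theta),
\end{align*}
which is a network with a single cosine unit. We have
$|\partial t/\partial\theta|=|2\theta\cos(z/\theta)+z\sin(z/\theta)|\le3$, so a
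uniform grid of $\lceil3/\epsilon\rceil$ values of $\theta$ gives an
$\epsilon$-cover.

Fix any sample, and partition $[0,1)^D$ into cubes of side $\frac14$. One cube
contains $(nz_1,\dots,nz_D)\bmod1$ for infinitely many $n\in\mathbb{N}$. Taking
differences, we find arbitrarily large $n$ for which every $nz_d$ is within
$\frac14$ of an integer. For such an $n$, set $\theta=1/(2\pi n)$. Then
$-\theta^2\le t(z_d)\le0$ for all $d$, so the sample mean of $u$ is at most
$-\frac12(1-\theta^4)$ by Eq.~\eqref{eq:neg}. On the other hand, $t(z)>0$ with
probability exactly $\frac12$, so the expectation of $u$ is at least
$-\frac14(1+\theta^2)^2$ by Eqs.~(\ref{eq:pos},\ref{eq:all}). Letting
$n\to\infty$ gives $\sup_f|\Delta(f)|\ge\frac12-\frac14=\frac14$. \qed

\medskip
Both examples persist if the output is orthonormalized, as it is in the model
of~\cite{iwata2025data}. Indeed, $u$ depends only on the column space, and
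$t\mapsto\vec{P}_t/\|\vec{P}_t\|_2$ is $1$-Lipschitz.

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
\label{app:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use two textbook facts about a class $\mathcal{H}$ of functions from $\varPi$
to $[-B,B]$. Let
$\mathfrak{R}(\mathcal{H})=\mathbb{E}_{\bm{\xi}}\sup_{h\in\mathcal{H}}
\frac1D\sum_d\xi_dh(\bm{\pi}_d)$, where the $\xi_d$ are independent uniform
signs. First, with probability at least $1-\delta$,
\begin{align}
\sup_{h\in\mathcal{H}}\Bigl|\frac1D\sum_{d=1}^Dh(\bm{\pi}_d)
-\mathbb{E}[h(\bm{\pi})]\Bigr|
\le2\,\mathbb{E}[\mathfrak{R}(\mathcal{H})]
+\sqrt{\frac{2B^2\log\frac2\delta}{D}}.
\label{eq:rad}
\end{align}
This is~\cite[Theorem~3.3]{mohri2018}, rescaled to $[-B,B]$ and applied to
$\mathcal{H}$ and $-\mathcal{H}$. Second, if $\mathcal{H}$ is finite, then
$\mathfrak{R}(\mathcal{H})\le\sqrt{2B^2\log|\mathcal{H}|/D}$ by Massart's
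lemma~\cite[Theorem~3.7]{mohri2018}.

Set $G=Q_0R+c_0+\Lambda$ and $Y=\sqrt{K}R/\sigma_{\mathrm{P}}$, so that
$C_\Lambda=2GY$. Define the penalized value
\begin{align*}
v(\vec{P},\bm{\pi})=\inf_{\vec{x},\vec{y}}
\bigl\{\,q(\vec{x})+G\|\vec{x}-\vec{P}\vec{y}\|_\infty
\bigm|\vec{A}\vec{x}\le\vec{b},\ \|\vec{y}\|_1\le Y\,\bigr\}.
\end{align*}
The constraints here do not involve $\vec{P}$, and they imply
$\|(\vec{P}-\vec{P}')\vec{y}\|_\infty\le Y\|\vec{P}-\vec{P}'\|_\infty$. Hence
\begin{align}
|v(\vec{P},\bm{\pi})-v(\vec{P}',\bm{\pi})|\le GY\|\vec{P}-\vec{P}'\|_\infty.
\label{eq:lip}
\end{align}
By Lemma~\ref{lem} below, the class
$\mathcal{H}=\{v(f(\cdot),\cdot)\mid f\in\mathcal{F}\}$ takes values in $[-B,B]$.
For any sample, replace each $f$ by its nearest center in a smallest
$\epsilon$-cover. Eq.~\eqref{eq:lip} and Massart's lemma give
\begin{align*}
\mathfrak{R}(\mathcal{H})\le GY\epsilon
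+\sqrt{\frac{2B^2\log\mathcal{N}(\epsilon,\mathcal{F},D)}{D}},
\end{align*}
so the right-hand side of Eq.~\eqref{eq:rad} is at most
$C_\Lambda\epsilon+S(\epsilon,\delta)$. By the same lemma, $u-v$ lies in $[0,2B]$
and vanishes when $\kappa\le\Lambda$. For each $f$, its sample mean and its
expectation thus both lie in $[0,2Bp_\Lambda(f)]$. Passing from $v$ to $u$
therefore adds at most $2Bp_\Lambda(f)$ to the error. \qed

\subsection{Exactness of the penalty}

\begin{lemma}\label{lem}
Under Assumption~\ref{asm}, let $\bm{\pi}\in\varPi$, $f\in\mathcal{F}$, and
$\vec{P}=f(\bm{\pi})$. Then
$-B\le v(\vec{P},\bm{\pi})\le u(\vec{P},\bm{\pi})\le B$. If
$\kappa(\vec{P},\bm{\pi})\le\Lambda$, then
$v(\vec{P},\bm{\pi})=u(\vec{P},\bm{\pi})$.
\end{lemma}

\begin{proof}
Assumption~\ref{asm}~iii) gives $u\le B$. It also gives $v\ge-B$, because $v$ is
at least the optimal value of $\bm{\pi}$. From
$\frac{\sigma_{\mathrm{Q}}}2\|\vec{x}^*\|_2^2-c_0\|\vec{x}^*\|_2
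\le q(\vec{x}^*)\le B$ we get $\|\vec{x}^*\|_2\le R$, and so
$\|\vec{y}^*\|_1\le\sqrt{K}\|\vec{x}^*\|_2/\sigma_{\mathrm{P}}\le Y$. The pair
$(\vec{x}^*,\vec{y}^*)$ is thus admissible in the definition of $v$. Its penalty
is zero, which gives $v\le u$.

Now let $\bm{\lambda}$ be a dual solution with
$\|\vec{A}^\top\bm{\lambda}\|_1\le\Lambda$. The vector
$\vec{g}=\vec{Q}\vec{x}^*+\vec{c}+\vec{A}^\top\bm{\lambda}$ satisfies
$\|\vec{g}\|_1\le Q_0R+c_0+\Lambda=G$. For every $\vec{x}$ with
$\vec{A}\vec{x}\le\vec{b}$ and every $\vec{y}$,
\begin{align*}
q(\vec{x})-q(\vec{x}^*)
\ge(\vec{Q}\vec{x}^*+\vec{c})^\top(\vec{x}-\vec{x}^*)
\ge\vec{g}^\top(\vec{x}-\vec{x}^*)
=\vec{g}^\top(\vec{x}-\vec{P}\vec{y})
\ge-G\|\vec{x}-\vec{P}\vec{y}\|_\infty.
\end{align*}
The first step is convexity, and the last is H\"older's inequality. The middle
two use
$\bm{\lambda}^\top\vec{A}(\vec{x}-\vec{x}^*)
=\bm{\lambda}^\top(\vec{A}\vec{x}-\vec{b})\le0$ and
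$\vec{P}^\top\vec{g}=\vec{0}$, both from Eq.~\eqref{eq:kkt}. Hence
$v\ge q(\vec{x}^*)=u$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

Part i) is Theorem~\ref{thm:main} with $p_\Lambda(f)=0$.

For part ii), feasibility of $[-\rho,\rho]^N$ means that
$\rho\|\vec{a}_m\|_1\le b_m$ for every row $\vec{a}_m$ of $\vec{A}$. By
Eq.~\eqref{eq:kkt}, every dual solution then satisfies
\begin{align}
\rho\|\vec{A}^\top\bm{\lambda}\|_1\le\bm{\lambda}^\top\vec{b}
=\bm{\lambda}^\top\vec{A}\vec{x}^*
=-(\vec{Q}\vec{x}^*+\vec{c})^\top\vec{x}^*\le-q(\vec{x}^*)\le B.
\label{eq:margin}
\end{align}

For part iii), let $\alpha(\rho)$ and $\hat\alpha(\rho)$ be the probability and
the sample frequency of the event that $[-\rho,\rho]^N$ is not contained in the
feasible region. Since $\vec{b}$ is positive almost surely, $\alpha(\rho)\to0$ as
$\rho\to0$. By Eq.~\eqref{eq:margin}, we have
$p_{B/\rho}(f)\le\max\{\alpha(\rho),\hat\alpha(\rho)\}$ for all $f$.
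Theorem~\ref{thm:main} therefore gives, with probability at least $1-1/D$,
\begin{align*}
\sup_{f\in\mathcal{F}}|\Delta(f)|\le C_{B/\rho}\,\epsilon+S(\epsilon,1/D)
+2B\max\{\alpha(\rho),\hat\alpha(\rho)\}.
\end{align*}
As $D\to\infty$, the right-hand side tends in probability to
$C_{B/\rho}\,\epsilon+2B\alpha(\rho)$, by the hypothesis on the covering numbers
and the law of large numbers. Choosing first $\rho$ and then $\epsilon$ makes
this limit arbitrarily small. \qed

\end{document}
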